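# Learning Event-Recording Automata with the Minimum Number of Locations in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin's L\* algorithm infers a smallest deterministic automaton for a regular language in polynomial time. For timed languages accepted by event-recording automata (ERA), the known learners either minimize a syntactic or region-based representation, or solve an NP-hard problem under a fixed bound on the constants. We present a learning algorithm, FL\*, that runs in polynomial time for every fixed alphabet, with constants counted in unary. It first learns an automaton whose locations are tied to clock regions, and then folds locations of different regions together. If transitions may compare clocks, the result has the minimum number of locations among all complete deterministic ERA for the language, with or without such comparisons and with arbitrarily large constants. If only ordinary guards are allowed, the result is within a constant factor of the minimum. We prove correctness, termination and minimality, together with lower bounds on the number of queries and on the running time.

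## 1 Introduction

Model checking needs a model, and a good model is often hard to write by hand. Automata learning builds one from observed behavior. Angluin's L\* algorithm [3, 14] asks membership and candidate queries about a regular language and returns its minimal deterministic finite automaton (DFA) in polynomial time. Both properties matter in applications such as the generation of assumptions for compositional verification [8].

For timed systems, a natural target is the class of event-recording automata (ERA) [2], a determinizable subclass of timed automata [1]. Grinchtein, Jonsson and Leucker [10] extended L\* to ERA. Their general algorithm stores clock regions in the locations, so its output can be far from minimal. Lin, André, Dong, Sun and Liu [12] proposed TL\*, with a query bound and a minimality theorem. That theorem compares the output with the automata consistent with the observation table. As Majumdar, Mukherjee and Raskin [13] explain, the table records the guarded words of one particular automaton held by the Teacher, so the guarantee is not a property of the timed language.

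The strongest minimality result we know for learning ERA is that of [13]. Its Teacher answers according to the timed language, and its output has the fewest locations among deterministic ERA with constants at most a given $K$. It achieves this by solving an NP-hard separation problem, and its polynomial-time heuristic for that step does not guarantee minimality. For related models, Waga's learner for deterministic timed automata [15] does not minimize locations. The one-clock learner of Doveri, Ganty and Srivathsan [9] is minimal among acceptors whose locations are tied to regions.

In this work we obtain minimality for the timed language itself, in polynomial time. Fix an alphabet of $k$ events. Suppose that the unknown language is accepted by a complete deterministic automaton with $n$ locations and constants at most $K$, and let $\pi$ be the longest counterexample. The FL\* algorithm has the following guarantees.

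- It asks $O(K^kn^2+K^{k-1}n\log|\pi|)$ membership queries and $O(K^{k-1}n)$ candidate queries. Its running time is polynomial in $n$, $K$ and the size of the counterexamples.
- In *diagonal mode*, its output may use constraints $x_a-x_b\sim c$. The output has **exactly the minimum number of locations** among all complete deterministic automata for the language, with or without such constraints and with no bound on their constants.
- In *guard mode*, its output is an ordinary ERA with at most $\alpha_k=(2k+1)^k-(2k)^k$ times the minimum number of locations of an ordinary ERA, again with no bound on the constants. The factor is independent of $n$ and $K$. For example, $\alpha_1=1$ and $\alpha_2=9$.

Two ideas give the minimality results. First, the smallest event-recording clock always equals the delay since the previous event. A transition can therefore recover the region in which the previous event left the clocks, and one location can have unrelated meanings in different regions. Second, although larger constants can save locations, a pumping argument shows that nothing more is saved beyond a polynomial threshold.

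Section 2 fixes notation and recalls regions and L\*. Section 3 presents and analyzes FL\*, and Section 4 concludes.

## 2 Preliminaries

Section 2.1 defines the automata, Section 2.2 collects the facts we need about regions, and Section 2.3 describes the learning model.

### 2.1 Timed Languages and Event-Recording Automata

Let $\Sigma$ be an alphabet of $k$ events. Constants hidden in asymptotic notation may depend on $k$.

We write timed words with delays. A *timed word* is a sequence $w=(a_1,d_1)\cdots(a_m,d_m)$ with $a_i\in\Sigma$ and real $d_i\ge0$. Its time-stamps are $t_i=d_1+\dots+d_i$, with $t_0=0$. The empty word is $\lambda$.

Each event $a$ has a clock $x_a$. A *valuation* $v$ gives each clock a nonnegative real value. Reading $(a,d)$ from $v$ *tests* the valuation $v+d$ and *leaves* the valuation $(v+d)[x_a:=0]$. We write $\mathrm{val}(u)$ for the valuation left by reading $u$ from the zero valuation. An *entry valuation* is one in which some clock is $0$. Every $\mathrm{val}(u)$ is an entry valuation.

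An *atomic guard* has the form $x_a\sim c$, and an *atomic diagonal* has the form $x_a-x_b\sim c$, where $c\in\mathbb N$ and $\sim\;\in\{<,\le,\ge,>\}$. As in [12], a *clock guard* is a conjunction of atomic guards, and a *clock constraint* is a conjunction of atoms of both kinds.

**Definition 1 (Event-Recording Automata).** An *ERA* has finitely many locations, an initial location, a set of accepting locations, and finitely many transitions, each labeled by an event and a clock guard. A *diagonal ERA* may use clock constraints in place of guards. A transition can read an occurrence of its event if the tested valuation satisfies its constraint. The automaton is *deterministic* if at most one transition is enabled for each location, event and valuation. It is *complete* if at least one is.

All automata below are deterministic. Completing one adds at most one location. We write $B(u)$ for the location that $B$ reaches on $u$, and $\mathcal L(B)$ for the set of words $u$ such that $B(u)$ is accepting. We write $\mathcal L_B(q,v)$ for the set of words accepted from location $q$ and valuation $v$.

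**Definition 2 (Location Numbers).** For a timed language $U$, let $N(U)$ be the least number of locations of a complete ERA accepting $U$. Let $N_\Delta(U)$ be the least number for a complete diagonal ERA. In both cases the constants are unrestricted.

Every ERA is a diagonal ERA, so $N_\Delta(U)\le N(U)$. Diagonals do not add expressive power. This is classical for timed automata [6], and for ERA it also follows from the first phase of FL\*.

### 2.2 Regions

Let $J\ge1$ be an integer. Two valuations lie in the same

- *$J$-box* if they satisfy the same atomic guards with constants at most $J$;
- *fine $J$-region* if they lie in the same $J$-box and satisfy the same atomic diagonals with constants at most $J$;
- *coarse $J$-region* if they lie in the same $J$-box and satisfy the same atomic diagonals between the clocks whose values are at most $J$.

The coarse regions are those of [1], and the fine regions refine them. An *entry region* is a region consisting of entry valuations. Fine regions are faces of an arrangement of at most $k^2(J+1)$ hyperplanes in $\mathbb R^k$. Hence there are $O(J^k)$ regions of either kind, of which $O(J^{k-1})$ are entry regions.

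The *type* of a real number $t$ is $(\lfloor t\rfloor,\lceil t\rceil)$. It determines how $t$ compares with every integer. A *warp* is an increasing bijection $h:\mathbb R\to\mathbb R$ with $h(0)=0$ and $h(t+1)=h(t)+1$. Such maps are a standard tool; see [7]. The number $h(t)-h(s)$ has the type of $t-s$, and in particular $|h(t)-t|<1$. We write $h(w)$ for the word obtained by applying $h$ to the time-stamps of $w$.

**Lemma 1.** *Let $v,v'$ be entry valuations in the same coarse (respectively, fine) $J$-region. There is a warp $h$ such that, for every $w$, reading $w$ from $v$ and reading $h(w)$ from $v'$ test and leave the same coarse (respectively, fine) $J$-regions at every step.*

*Proof.* Let $X$ be the set of clocks with value at most $J$. The points $-v(x)$ for $x\in X$ include $0$, and their pairwise differences have the same types as those of the points $-v'(x)$. So corresponding points have equal integer parts, and their fractional parts are ordered in the same way. Piecewise linear interpolation gives a warp with $h(-v(x))=-v'(x)$ for all $x\in X$.

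Regard $-v(x)$ as the time of the last reset of $x$ before $w$. At any step, consider the clocks that are in $X$ or have been reset in $w$. Their values and pairwise differences are differences of time points matched by $h$, so they have the same types on both sides. Every other clock exceeds $J$ on both sides. This proves the coarse case.

For the fine case, each of these other clocks exceeds every clock already reset in $w$ by more than $J$. Its difference with a clock not yet reset still has its initial value. So all diagonals with constants at most $J$ agree. $\square$

For either kind of region, the region of an entry valuation $v$ and the $J$-box of $v+d$ determine the region of $v+d$. This holds because a delay preserves differences and never decreases a clock. They therefore also determine the region of $(v+d)[x_a:=0]$.

The *region graph* $\Gamma_J$, fine or coarse, has the entry regions as vertices. Whenever $v\in r$ and $v+d$ lies in the $J$-box $\beta$, it has an edge labeled $(a,\beta)$ from $r$ to the region of $(v+d)[x_a:=0]$. Edges leaving a vertex have distinct labels. Every timed word *follows* a unique path from the region $r_0$ of the zero valuation. By Lemma 1 and induction, every path is followed by some word from *each* valuation in its first vertex.

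For a fine entry $J$-region $r$, let $\Delta_r$ be the conjunction of the atomic diagonals with constants at most $J$ that hold in $r$.

**Lemma 2.** *The constraints $\Delta_r$ partition the valuations. If $v$ is an entry valuation and $d\ge0$, then $v+d$ satisfies $\Delta_r$ if and only if $v\in r$.*

*Proof.* The diagonals satisfied by an entry valuation identify a least clock $x_b$. Its value is $0$, so $x_a\sim c$ is equivalent to $x_a-x_b\sim c$. Since atoms are closed under negation, an entry valuation satisfies $\Delta_r$ exactly when it lies in $r$. Delays preserve diagonals. Finally, every valuation $\gamma$ equals $v+d$ for an entry valuation $v$, with $d=\min_x\gamma(x)$. $\square$

It follows that, for each event, the edges of the fine graph correspond bijectively to the fine regions. The edge from $r$ with box $\beta$ corresponds to the region $\Delta_r\wedge\beta$.

### 2.3 The L\* Algorithm

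L\* [3] keeps a table of answers whose rows are indexed by prefixes and whose columns are indexed by suffixes. Prefixes with distinct rows become the locations of a candidate automaton. In the version of Rivest and Schapire [14], a binary search in a counterexample finds one suffix that forces a new location.

Our Teacher knows only a timed language $U$. A *membership query* asks whether a timed word is in $U$. A *candidate query* presents an ordinary ERA $H$. The Teacher either confirms that $\mathcal L(H)=U$ or returns an arbitrary word with rational delays on which the two languages differ.

We assume that $U$ is accepted by a complete ERA or diagonal ERA $\mathcal A$ with $n$ locations and constants at most $K\ge1$. The learner does not know $n$. We first assume that it knows $K$, and remove this assumption after Theorem 3.

## 3 An Efficient Algorithm for Learning Minimal Event-Recording Automata

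A DFA must keep all its residual languages apart. An event-recording automaton needs to keep apart only those that its clocks do not already separate. Section 3.1 turns this into an algorithm, and Section 3.2 analyzes it.

### 3.1 The FL\* Algorithm

FL\* has a *region learning* phase, which asks all the queries, and a *folding* phase, which asks none. Algorithm 1 summarizes both.

```
Algorithm 1: FL* Algorithm
input : alphabet Σ, constant K, mode (diagonal or guard)
output: a complete deterministic automaton M accepting U

 1  S_r ← ∅ and E_r ← {λ} for each vertex r of the fine graph Γ_K
 2  S_{r0} ← {λ}
 3  loop
 4      close the table and construct the candidate H
 5      if the Teacher accepts H then exit the loop
 6      find a suffix in the counterexample and add it to its set E_r
 7  J ← k·|Q|·(K+2), where Q is the set of locations of H
 8  compute the classes at each entry J-region, and their colors
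 9  label the classes, separately at each region
10  return the folded automaton M of the chosen mode
```

**Region Learning.** This phase is the algorithm of [14] with one table per region. Learning over regions is due to [10], and the observation that the region graph need not itself be learned is due to [13].

Paths here are paths of the fine graph $\Gamma_K$. A path $p$ from $r_0$ determines the fine regions tested, and hence the run of $\mathcal A$. So all words following $p$ get the same answer, which we denote by $U(p)\in\{0,1\}$. One membership query gives $U(p)$. The query could equally be posed as the guarded word labeling $p$.

For each vertex $r$ we keep a set $S_r$ of paths from $r_0$ to $r$ and a set $E_r$ of paths starting at $r$. For a path $p$ from $r_0$ to $r$, let $\mathrm{row}(p)=(U(pe))_{e\in E_r}$.

1. *Close the table.* While there are $s\in S_r$ and an edge $\sigma$ from $r$ to $r'$ such that no member of $S_{r'}$ has the row of $s\sigma$, add $s\sigma$ to $S_{r'}$. (Line 4)
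2. *Construct $H$.* Its locations are $Q=\bigcup_rS_r$. The initial location is $\lambda$, and $s$ is accepting if $U(s)=1$. For $s\in S_r$ and an edge $\sigma$ from $r$ to $r'$, a transition with the label of $\sigma$ leads from $s$ to the member of $S_{r'}$ with the row of $s\sigma$. Submit $H$ to the Teacher. (Lines 4–5)
3. *Analyze the counterexample.* Let $\sigma_1\cdots\sigma_m$ be its path, and let $s_i$ be the location of $H$ after $i$ steps. Put $b_i=U(s_i\sigma_{i+1}\cdots\sigma_m)$. Then $b_0\ne b_m$, so binary search finds $i$ with $b_i\ne b_{i+1}$. Add $\sigma_{i+2}\cdots\sigma_m$ to $E_r$, where $r$ is the end vertex of $\sigma_{i+1}$. (Line 6)

Each candidate is an ordinary ERA with constants at most $K$. It has a run on every timed word, and

$$H(u)\text{ determines the fine $K$-region of }\mathrm{val}(u). \tag{1}$$

From now on $H$ is the accepted candidate, so $\mathcal L(H)=U$. We complete it with a rejecting sink, which no timed word reaches and which is not counted in $Q$.

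**Folding.** We describe this phase for any integer $J\ge K$. The algorithm uses $J=J^*$, where

$$T=|Q|(K+2),\qquad J^*=kT .$$

Let $v_\infty$ be the valuation giving every clock the value $K+1$. The mode fixes the kind of region and the *color* $\chi(q)$ of each location $q$ of $H$.

| Mode | Regions | Color $\chi(q)$ | Output |
|---|---|---|---|
| diagonal | fine | whether $q$ is accepting | diagonal ERA |
| guard | coarse | the language $\mathcal L_H(q,v_\infty)$ | ERA |

In both modes the color determines acceptance, so we may speak of accepting colors. Lemmas 3 and 4 below show that the following steps are well defined.

1. *Compute classes.* For an entry $J$-region $r$, let $Q_J(r)=\{H(u):\mathrm{val}(u)\in r\}$. Write $q\simeq_rq'$ if $\mathcal L_H(q,v)=\mathcal L_H(q',v)$ for $v\in r$. The $\simeq_r$-classes of $Q_J(r)$ are the *classes at $r$*. Each has a single color. (Line 8)

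2. *Assign labels.* Let $n_J(r,c)$ be the number of classes of color $c$ at $r$. At each $r$, give these classes the labels $(c,1),\dots,(c,n_J(r,c))$ in any order. The total number of labels used is
$$W_J=\sum_c\max_r\,n_J(r,c).$$
Let $\ell(u)$ be the label of the class of $H(u)$ at the region of $\mathrm{val}(u)$. (Line 9)

3. *Compute successors.* Let $\sigma$ be an edge of $\Gamma_J$ from $r$ to $r'$ labeled $(a,\beta)$. Suppose that $\ell$ labels the class of $q$ at $r$. Let $q'$ be the successor of $q$ in $H$ on $a$ and the $K$-box containing $\beta$. Define $\mathrm{next}(\ell,\sigma)$ as the label of the class of $q'$ at $r'$. If $\ell$ is not used at $r$, put $\mathrm{next}(\ell,\sigma)=\ell$.

4. *Output in diagonal mode.* The locations of $M$ are the labels. The initial location is $\ell(\lambda)$, and a label is accepting if its color is. For every label $\ell$ and every edge $\sigma$ from $r$ labeled $(a,\beta)$, there is a transition
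$$\ell\xrightarrow{\;a,\ \Delta_r\wedge\beta\;}\mathrm{next}(\ell,\sigma).$$

5. *Output in guard mode.* A guard cannot test $\Delta_r$, so the location stores a short *tag*. The tag of an entry valuation $v$ gives the symbol $\top$ to each clock exceeding $J$. To each other clock $x$ it gives the parity of $\lfloor v(x)\rfloor$ and the rank of the fractional part of $v(x)$. Ranks are counted from $0$ among the distinct fractional parts of the clocks not exceeding $J$.

   The tag depends only on the coarse region. Each clock has at most $2k+1$ possible entries and some clock has the entry $(0,0)$, so there are at most $\alpha_k$ tags.

   Let $r_a$ be the coarse region in which $x_a=0$ and all other clocks exceed $J$. Define $\mathrm{far}(c,a)=\ell(u\cdot(a,d))$, for any $u$ with $\chi(H(u))=c$ and any $d>J$.

   The locations of $M$ are the pairs $(\ell,\theta)$ of a label and a tag. The initial location is $(\ell(\lambda),\mathrm{tag}(r_0))$, and the color $c$ of $\ell$ decides acceptance. For each event $a$ and each $2J$-box $\beta$, there is one transition from $(\ell,\theta)$ labeled $(a,\beta)$.
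   - If all clocks exceed $J$ in $\beta$, it leads to $(\mathrm{far}(c,a),\mathrm{tag}(r_a))$.
   - Otherwise, at most one entry region $r$ with tag $\theta$ contains a valuation from which a delay leads into $\beta$. If there is none, the transition is a self-loop. If there is one, let $\sigma$ be the edge from $r$ labeled by $a$ and the $J$-box containing $\beta$, and let $r'$ be its end vertex. The transition leads to $(\mathrm{next}(\ell,\sigma),\mathrm{tag}(r'))$.

**Examples.** Let $\Sigma=\{a,b\}$, $K\ge3$, and
$$U_K=\{(a,1)^j: 0\le j\le K,\ 3\mid j\}.$$
The obvious ERA has four locations: three count modulo $3$ under the guard $x_a=1\wedge x_b\le K$, and one is a sink. Region learning produces $\Theta(K)$ locations. However, each region has at most one class of words that are prefixes of words in $U_K$, and one class of other words. So there are at most two rejecting classes and one accepting class at any region, and diagonal mode returns three locations. The position in the count is read from $x_b$.

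Next let $V_m=\{(a,1)^m\}$ over the same alphabet, with $m\ge2$. This language has an ERA with $K=1$ and $m+2$ locations. The words $(a,1)^j$ for $2\le j\le m$ end in the same $1$-region and lie in distinct classes. By Lemma 5 below, any automaton with constants at most $1$ needs at least $m-1$ locations. With the guards $x_a=1\wedge x_b<m$ and $x_a=1\wedge x_b=m$, three locations suffice. This is why FL\* folds at $J^*$ and not at $K$.

### 3.2 Analysis of the FL\* Algorithm

Theorem 1 establishes correctness, Theorem 2 termination and complexity, and Theorem 3 minimality. Theorem 4 gives the lower bounds. We begin by justifying the folding steps.

**Lemma 3.** *Let $J\ge K$.*

1. *The relation $\simeq_r$ does not depend on the choice of $v\in r$. It depends only on the coarse $K$-region containing $r$.*
2. *Locations related by $\simeq_r$ have the same color.*
3. *The function $\mathrm{next}$ is well defined. If $(a,d)$ follows the edge $\sigma$ from $\mathrm{val}(u)$, then $\ell(u\cdot(a,d))=\mathrm{next}(\ell(u),\sigma)$.*
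4. *In guard mode, the function $\mathrm{far}$ is well defined.*

*Proof.* (1) Let $v,v'$ be entry valuations in one coarse $K$-region, and let $h$ be the warp of Lemma 1. The automaton $H$ tests only $K$-boxes, so $\mathcal L_H(q,v')=h(\mathcal L_H(q,v))$ for every $q$. Since $h$ is a bijection on timed words, the claim follows.

(2) The empty word shows that related locations agree on acceptance. For $w\ne\lambda$, let $w^+$ be $w$ with its first delay increased by $J+1$. While $w^+$ is read from any valuation, every tested clock either exceeds $J$ or has been reset in $w^+$. So the $J$-boxes tested do not depend on the starting valuation, and the $K$-boxes tested are those of $w$ read from $v_\infty$. Thus, for all $q$ and $v$,
$$w\in\mathcal L_H(q,v_\infty)\iff w^+\in\mathcal L_H(q,v). \tag{2}$$
Hence $\mathcal L_H(q,v)$ also determines the color in guard mode.

(3) Use the notation of folding step 3. Let $q=H(u)$ with $v=\mathrm{val}(u)\in r$. Some letter $(a,d)$ follows $\sigma$ from $v$ and leaves a valuation $v'\in r'$. So $q'=H(u\cdot(a,d))$ belongs to $Q_J(r')$. Moreover,
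$$\mathcal L_H(q',v')=\{w:(a,d)w\in\mathcal L_H(q,v)\}.$$
The same identity, with the same $v$ and $d$, holds for every other member of the class of $q$ and its successor. So the class of $q'$ depends only on the class of $q$ and on $\sigma$.

(4) Let $d>J$, $q=H(u)$ and $q'=H(u\cdot(a,d))$. Then $\mathrm{val}(u\cdot(a,d))\in r_a$, and $q'$ is the successor of $q$ on $a$ and the $K$-box of $v_\infty$. Therefore
$$\mathcal L_H(q',v_\infty[x_a:=0])=\{w:(a,0)w\in\chi(q)\}.$$
The valuation $v_\infty[x_a:=0]$ lies in the coarse $K$-region containing $r_a$. By part 1, the class of $q'$ at $r_a$ is determined by $\chi(q)$ and $a$. $\square$

**Lemma 4.** *Let $v,v'$ be entry valuations with the same tag. Suppose that $v+d$ and $v'+d'$ lie in one $2J$-box in which some clock is at most $J$. Then $v$ and $v'$ lie in the same coarse $J$-region.*

*Proof.* The delays $d$ and $d'$ are the least clock values of $v+d$ and $v'+d'$. So $d,d'\le J$ and $\lfloor d\rfloor=\lfloor d'\rfloor$.

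Let $x$ be a clock not tagged $\top$. Both $v(x)+d$ and $v'(x)+d'$ are at most $2J$, so they have a common integer part $p$. Both $\lfloor v(x)\rfloor$ and $\lfloor v'(x)\rfloor$ then belong to $\{p-\lfloor d\rfloor-1,\;p-\lfloor d\rfloor\}$. They have the same parity, so they are equal.

The ranks give the order of the fractional parts. Since some clock is $0$, rank $0$ means an integer value. These data determine the coarse region. $\square$

**Theorem 1.** *In both modes, and for every $J\ge K$, the automaton $M$ is deterministic and complete, and $\mathcal L(M)=U$.*

*Proof.* In diagonal mode, the constraints on the transitions for a given location and event are exactly the fine $J$-regions, by Lemma 2. So $M$ is deterministic and complete. Lemma 2 also shows that the transition reading $(a,d)$ after $u$ belongs to the edge that $(a,d)$ follows from $\mathrm{val}(u)$. Lemma 3(3) and induction give $M(u)=\ell(u)$.

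In guard mode, the guards for a given location and event are the $2J$-boxes, so $M$ is again deterministic and complete. We show by induction that $M(u)=(\ell(u),\mathrm{tag}(\mathrm{val}(u)))$. Let the next letter be $(a,d)$. If $d>J$, the first rule of step 5 applies, and Lemma 3(4) gives the claim. If $d\le J$, the second rule applies. By Lemma 4 it selects the region of $\mathrm{val}(u)$, and Lemma 3(3) gives the claim.

In both modes, $M$ accepts $u$ exactly when $H(u)$ is accepting, that is, when $u\in U$. $\square$

Let $R=O(K^k)$ be the number of fine $K$-regions, and let $R_0=O(K^{k-1})$ be the number of entry regions among them.

**Theorem 2.** *FL\* terminates after at most $nR_0$ candidate queries and at most*
$$n(1+knR)+nR_0\lceil\log_2|\pi|\rceil$$
*membership queries, where the last term is absent if there is no counterexample. For fixed $k$, its running time is polynomial in $n$, $K$ and the size of the counterexamples.*

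*Proof.* The members of $S_r$ always have distinct rows. Two paths that end at $r$ and lead $\mathcal A$ to the same location have equal rows, because a path from $r$ determines the fine regions tested along it. Hence $|S_r|\le n$ and $|Q|\le nR_0$.

Consider the suffix added to $E_r$ in step 3 of region learning. It separates $s_i\sigma_{i+1}$ from $s_{i+1}\in S_r$. The older suffixes already separate $s_i\sigma_{i+1}$ from the other members of $S_r$. So the nonempty set $S_r$ grows when the table is next closed. This happens at most $n-1$ times for each $r$. Therefore $|E_r|\le n$, and there are at most $(n-1)R_0+1\le nR_0$ candidate queries.

The graph has $kR$ edges, so there are at most $1+knR$ rows, each with at most $n$ entries. Each binary search costs at most $\lceil\log_2|\pi|\rceil$ queries. This gives the bound on membership queries. Queried paths have length at most $|Q|+|\pi|+1$. A rational word following a given path is found in polynomial time by solving difference constraints on its time-stamps.

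For the folding phase, $J^*=O(nK^k)$. So $\Gamma_{J^*}$ and the set of $2J^*$-boxes have size $O(n^kK^{k^2})$, and the usual region construction produces them in polynomial time. The remaining data are computed as follows.

- Every path is followed by some word, so the sets $Q_J(r)$ are found by reachability in the product of $H$ and $\Gamma_J$.
- For the same reason, $q\not\simeq_rq'$ holds exactly when, in the product of two copies of $H$ with $\Gamma_J$, the triple $(q,q',r)$ reaches a triple whose two locations disagree on acceptance.
- In guard mode, two locations have the same color exactly when they agree on acceptance and, for each $a$, their successors on $a$ and the $K$-box of $v_\infty$ are related by $\simeq_{r_a}$.
- Whether a delay leads from a given region into a given box is a system of linear inequalities.

All of these take polynomial time. $\square$

We turn to minimality, first for automata with bounded constants.

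**Lemma 5.** *Let $J\ge K$, and let $B$ be a complete automaton accepting $U$ with constants at most $J$. In diagonal mode $B$ may be a diagonal ERA; in guard mode let $B$ be an ERA. Then $B$ has at least $W_J$ locations.*

*Proof.* We first show that $B(u)$ determines $\chi(H(u))$. It determines whether $u\in U$, which settles diagonal mode. In guard mode, by (2), a nonempty word $w$ belongs to $\chi(H(u))$ exactly when $uw^+\in U$. The $J$-boxes tested along $w^+$ do not depend on $\mathrm{val}(u)$, so $B(u)$ determines this as well. Every reachable location of $B$ thus has a well-defined color.

Now suppose that $B(u)=B(u')$ and that $v=\mathrm{val}(u)$ and $v'=\mathrm{val}(u')$ lie in one $J$-region $r$. Let $h$ be the warp of Lemma 1. For every $w$,
$$w\in\mathcal L_H(H(u),v)\iff uw\in U\iff u'h(w)\in U\iff w\in\mathcal L_H(H(u'),v).$$
The second equivalence applies Lemma 1 to the runs of $B$, and the third applies it to the runs of $H$. Hence $H(u)\simeq_rH(u')$.

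So words representing distinct classes at $r$ reach distinct locations of $B$. It follows that $B$ has at least $n_J(r,c)$ locations of color $c$, for every $r$. Taking the maximum over $r$ and summing over $c$ gives the bound. $\square$

To handle arbitrary constants, we must show that classes sharing a $J^*$-region also share a $J$-region for every larger $J$. Pumping in timed automata has been studied before [5]. Here we need a form that controls the final valuation.

List the distinct values of an entry valuation in increasing order. A *gap* is a pair of consecutive values, and it is *long* if they differ by more than $T$. The long gaps divide the clocks into ordered *blocks*. Two clocks in one block differ by at most $(k-1)T$.

**Lemma 6.** *For every word $u$ and every integer $J\ge1$, there is a word $u'$ with $H(u')=H(u)$ such that $v=\mathrm{val}(u)$ and $v'=\mathrm{val}(u')$ satisfy the following.*

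1. *If $x$ and $y$ are in the same block of $v$, then $v'(x)-v'(y)$ has the type of $v(x)-v(y)$.*
2. *If $x$ is in a higher block of $v$ than $y$, then $v'(x)-v'(y)>J$.*

*Proof.* Fix a long gap. Call the clocks above it *old* and the clocks below it *young*. We modify $u$ so that

- the location $H(u)$ is unchanged;
- differences between two old clocks, or between two young clocks, keep their types;
- the gap grows by at least $1$.

Such a modification preserves the order of the clocks and the blocks. Any other gap that exceeds $J$ continues to do so. Repeating the modification for each long gap in turn therefore proves the lemma.

Let $p$ be the last position of $u$ at which an old clock is reset, with $p=0$ if there is none. Every young clock is reset in $u$. Let $p'$ be the earliest position that is the last reset of a young clock. The gap has length $t_{p'}-t_p>T$, so $p<p'$.

*Case 1: $d_i>K$ for some $i$ with $p<i\le p'$.* Increase $d_i$ by $1$. Every tested clock value that changes was already greater than $K$, so the run of $H$ is unchanged. The final values of the old clocks grow by $1$, and those of the young clocks stay the same.

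*Case 2: $d_i\le K$ for all $i$ with $p<i\le p'$.* Put $p_0=p$, and let $p_{j+1}$ be the first position whose time-stamp is at least $t_{p_j}+2$. By induction on $j\le|Q|$, the position $p_j$ exists and
$$t_{p_j}\le t_p+j(K+2)\le t_p+T<t_{p'} .$$
Two of the prefixes ending at $p_0,\dots,p_{|Q|}$ reach the same location of $H$. So $u=u_1u_2u_3$, where
$$H(u_1)=H(u_1u_2),\qquad |u_1|\ge p,\qquad |u_1u_2|<p',$$
and $u_2$ has duration $D\ge2$.

By (1), $\mathrm{val}(u_1)$ and $\mathrm{val}(u_1u_2)$ lie in the same $K$-region. Let $h$ be the warp that Lemma 1 gives for them, and replace $u$ by
$$u_1\,u_2\,h(u_2u_3).$$
The last factor tests the same $K$-boxes as $u_2u_3$ did in $u$, and it starts from the same location. So the new word reaches $H(u)$.

No old clock is reset after $u_1$, so differences between old clocks are unchanged. The last resets of the young clocks lie in $h(u_2u_3)$, so differences between young clocks keep their types. Finally, let $s$ be the time-stamp of position $p'$ measured from the end of $u_1$. The gap grows by $D+h(s)-s>1$. $\square$

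**Lemma 7.** *In both modes, $W_J\ge W_{J^*}$ for every $J\ge J^*$.*

*Proof.* Fix a color $c$ and an entry $J^*$-region $r$ with $m=n_{J^*}(r,c)\ge1$. Choose words $u_1,\dots,u_m$ with valuations in $r$ that represent the classes of color $c$ at $r$. Let $u_1',\dots,u_m'$ be given by Lemma 6. We claim that all $\mathrm{val}(u_i')$ lie in one $J$-region.

In diagonal mode, the fine region $r$ fixes the order of the clocks. It fixes the blocks because $T\le J^*$, and it fixes the types of differences inside a block because $(k-1)T\le J^*$. By Lemma 6, all $\mathrm{val}(u_i')$ satisfy the same diagonals with constants at most $J$. By Lemma 2, they lie in one fine $J$-region.

In guard mode, let $X$ be the lowest block of $\mathrm{val}(u_1)$. Its clocks are at most $(k-1)T$, so the coarse region $r$ fixes the types of their values and differences. Let $y\notin X$. Throughout $r$, the clock $y$ exceeds every clock of $X$ by more than $T$. If $y\le J^*$, this is because $r$ fixes the types of these differences. If $y>J^*=kT$, it follows from the bound on $X$.

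Hence $X$ is the lowest block of every $\mathrm{val}(u_i)$. By Lemma 6, the differences inside $X$ have the same types in all $\mathrm{val}(u_i')$, the same clocks of $X$ are $0$, and all clocks outside $X$ exceed $J$. So these valuations lie in one coarse $J$-region.

In either mode, call the common region $r'$. Since $H(u_i')=H(u_i)$, property (1) shows that $r$ and $r'$ lie in the same coarse $K$-region. By Lemma 3(1), the locations $H(u_i')$ lie in $m$ distinct classes at $r'$, all of color $c$. Thus $\max_{r'}n_J(r',c)\ge\max_rn_{J^*}(r,c)$, and we sum over $c$. $\square$

**Theorem 3.** *In diagonal mode, FL\* returns an automaton with exactly $N_\Delta(U)$ locations. In particular, no complete ERA accepting $U$ has fewer locations. In guard mode, FL\* returns an ERA with at most $\alpha_kN(U)$ locations.*

*Proof.* Let $B$ be any complete automaton for $U$ of the kind that the mode outputs. Choose $J\ge J^*$ at least as large as all constants of $B$. By Lemmas 5 and 7, $B$ has at least $W_J\ge W_{J^*}$ locations. By Theorem 1, the output is complete and accepts $U$. It has $W_{J^*}$ locations in diagonal mode, and at most $\alpha_kW_{J^*}$ locations in guard mode. $\square$

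The proof gives a Myhill–Nerode formula. With $r$ ranging over the fine entry $J^*$-regions,
$$N_\Delta(U)=\max_r\#\{\text{accepting classes at }r\}+\max_r\#\{\text{rejecting classes at }r\}.$$
If the constants must remain at most $K$, one can fold at $J=K$. By Lemma 5, diagonal mode then attains the minimum under that restriction.

**Unknown $K$.** In round $j=1,2,\dots$, run region learning for at most $2^j$ queries with each guess $\kappa$ that is a power of two and satisfies $\kappa^k\le2^j$. Always represent a given path by the same timed word. Abandon a run if a counterexample gives $b_0=b_m$. Stop as soon as the Teacher accepts a candidate.

Let $P$ be the total query bound of Theorem 2 for the least power of two that is at least $K$. The process stops by round $\log_2P+O(1)$, after $O(P\log P)$ queries and polynomial time. The accepted candidate has constants at most $\kappa$, satisfies (1) for $\kappa$, and accepts $U$. The folding phase uses nothing else. So Theorems 1 and 3 hold without knowledge of $K$, at the cost of a logarithmic factor in the total number of queries.

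We finally show that the dependence on $K$ cannot be removed. Part 2 below uses an adversary in the style of the lower bounds for untimed automata [4, 11].

**Theorem 4.**

1. *For $K\ge3$ we have $N(U_K)=N_\Delta(U_K)=3$, and every complete three-location automaton for $U_K$ has at least $\lfloor K/3\rfloor$ transitions. Hence writing down a location-minimal automaton of either kind can take $\Omega(K)$ time, even for a target with four locations and a bounded number of transitions.*
2. *Let $K\ge k$ and $n\ge2k+6$. For every deterministic learner, there is a target ERA with at most $n$ locations and constants at most $K$ on which the numbers $n_m$ of membership queries and $n_c$ of candidate queries satisfy $n_m+n\,n_c=\Omega(K^kn^2)$. This holds with counterexamples of length at most $n$, and even if a membership query may ask whether all timed words satisfying a guarded word are in the language.*

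*Proof.* (1) The words $(a,1)^2$ and $(a,2)$ are rejected and leave the same valuation, and only the first extends to a word of $U_K$. So two rejecting locations are needed, besides an accepting one.

For an ERA with three locations, take an initial accepting location, a waiting location and a sink. From either of the first two, the event $a$ with guard $x_a=1\wedge x_b=j$, for $1\le j\le K$, leads to the accepting location if $3\mid j$ and to the waiting location otherwise. Everything else leads to the sink.

Now take any complete three-location automaton for $U_K$. Suppose that $(a,1)^j$ and $(a,1)^{j'}$ end with the same transition, where $3\le j<j'\le K$ are multiples of $3$. The source $q$ of this transition is rejecting and its target is accepting. Its constraint is convex and holds at $(x_a,x_b)=(1,j)$ and $(1,j')$, so it holds at $(1,j+2)$.

The rejected words $(a,1)^{j+1}$ and $(a,j+1)$ both leave the valuation $(0,j+1)$, and only the first extends to a word of $U_K$. They therefore occupy the two rejecting locations, and one of them reaches $q$. Appending $(a,1)$ to it gives an accepted word outside $U_K$, a contradiction. So these $\lfloor K/3\rfloor$ last transitions are distinct.

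(2) Let $\Sigma=\{a_1,\dots,a_k\}$, $m=\lfloor(n-2)/(k+2)\rfloor\ge2$ and $D=\lfloor K/k\rfloor$. A *slot* is a tuple $s=(i,d_1,\dots,d_k)\in\{0,\dots,m-1\}\times\{1,\dots,D\}^k$. For $0\le j<m$, put
$$w_{s,j}=(a_1,0)^i\,(a_1,1)\,(a_2,d_1)\cdots(a_k,d_{k-1})\,(a_1,d_k)\,(a_1,0)^j .$$
For a function $f$ from slots to $\{0,\dots,m-1\}$, let $U_f$ consist of the words $w_{s,f(s)}$ and all words whose first delay lies strictly between $0$ and $1$. The latter words make the untimed language independent of $f$, so knowing it does not help the learner.

An ERA for $U_f$ uses $m$ locations to count $i$. For each $i$ it uses $k$ further locations, entered on $(a_1,1)$ and then on $a_2,\dots,a_k$ with no guard. At the next $a_1$, the guard $\bigwedge_lx_{a_l}=d_l+\dots+d_k$ identifies the slot and leads to one of $m$ countdown locations. With an accepting sink and a rejecting sink, this makes $(k+2)m+2\le n$ locations. All constants are at most $K$.

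The adversary keeps a set $C_s$ of possible values of each $f(s)$, initially all $m$ values. It answers a membership query positively if every word covered by the query lies in all remaining languages. Otherwise it picks a covered word for which this fails and answers negatively. If that word is $w_{s,j}$ with $j\in C_s$, then $|C_s|>1$, and it deletes $j$ from $C_s$.

On a candidate query, as long as some $|C_s|>1$, the adversary picks $j\in C_s$ and returns $w_{s,j}$. It deletes $j$ if the candidate accepts this word, and sets $C_s=\{j\}$ otherwise.

The sum $\sum_s(|C_s|-1)$ starts at $m(m-1)D^k$ and must reach $0$ before the learner can stop. It drops by at most $1$ per membership query and by at most $m-1$ per candidate query. The bound follows. $\square$

By Theorem 2, FL\* has $n_m+n\,n_c=O(K^kn^2)$ whenever $\log|\pi|=O(Kn)$. It is thus optimal in this measure, up to a factor depending only on $k$.

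**Comparison.** The table lists the guarantees on the number of locations.

| Algorithm | Teacher answers about | Guarantee | Minimization step |
|---|---|---|---|
| Grinchtein et al. [10] | the timed language | canonical region-based form | polynomial in that form |
| TL\* [12] | guarded words of one ERA | minimum among ERA consistent with the table | polynomial in the table |
| Majumdar et al. [13] | the timed language | minimum among ERA with constants $\le K$ | NP-hard separation problem |
| FL\*, diagonal mode | the timed language | exactly $N_\Delta(U)\le N(U)$ | polynomial for fixed $k$ |
| FL\*, guard mode | the timed language | at most $\alpha_kN(U)$ | polynomial for fixed $k$ |

The improvement in the number of locations is unbounded. For $V_m$ with $K=1$, every automaton that keeps the constants of the target has at least $m-1$ locations. FL\* returns at most $3$ locations in diagonal mode and at most $27$ in guard mode.

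For TL\*, the bounds stated in [12] are $O(|\Sigma||G_{\mathcal A}|n^2+n\log|\pi|)$ membership queries and $O(n+|\Sigma||G_{\mathcal A}|)$ candidate queries, where $G_{\mathcal A}$ is the partition induced by the guards of the target. In the worst case $|G_{\mathcal A}|=\Theta(K^k)$, and the leading membership term then has the same order as ours. FL\* can ask more queries than these bounds, particularly when $G_{\mathcal A}$ is small. However, Theorem 4(1) shows that no learner can be location-minimal for the timed language and also run in time polynomial in $n$, $|G_{\mathcal A}|$ and $\log K$.

## 4 Conclusion and Future Work

For every fixed alphabet, FL\* learns an event-recording language in time polynomial in the number of locations, the largest constant and the size of the counterexamples. With diagonal constraints it attains the exact minimum number of locations over all choices of constants. With ordinary guards it attains the minimum up to the factor $\alpha_k$; we do not claim exact minimality in that mode for $k\ge2$. The number of transitions is not minimized, and Theorem 4(1) shows that saving one location can force many additional transitions. Natural next steps are to reduce $\alpha_k$, to study this trade-off between locations and transitions, and to carry out the folding phase on zones.

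## References

1. Alur, R., Dill, D.L.: A theory of timed automata. Theoretical Computer Science 126(2), 183–235 (1994)
2. Alur, R., Fix, L., Henzinger, T.A.: Event-clock automata: A determinizable class of timed automata. Theoretical Computer Science 211(1–2), 253–273 (1999)
3. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation 75(2), 87–106 (1987)
4. Balcázar, J.L., Díaz, J., Gavaldà, R., Watanabe, O.: The query complexity of learning DFA. New Generation Computing 12 (1994)
5. Beauquier, D.: Pumping lemmas for timed automata. In: Proceedings of FoSSaCS (1998)
6. Bérard, B., Petit, A., Diekert, V., Gastin, P.: Characterization of the expressive power of silent transitions in timed automata. Fundamenta Informaticae 36(2–3), 145–182 (1998)
7. Bojańczyk, M., Lasota, S.: A machine-independent characterization of timed languages. In: Proceedings of ICALP (2012)
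8. Cobleigh, J.M., Giannakopoulou, D., Păsăreanu, C.S.: Learning assumptions for compositional verification. In: Proceedings of TACAS, pp. 331–346 (2003)
9. Doveri, K., Ganty, P., Srivathsan, B.: A Myhill-Nerode characterization and active learning for one-clock timed automata. arXiv:2601.15104 (2026)
10. Grinchtein, O., Jonsson, B., Leucker, M.: Learning of event-recording automata. Theoretical Computer Science 411(47), 4029–4054 (2010)
11. Kruger, L., Garhewal, B., Vaandrager, F.: Lower bounds for active automata learning. In: Proceedings of ICGI, PMLR 217, pp. 157–180 (2023)
12. Lin, S.-W., André, É., Dong, J.S., Sun, J., Liu, Y.: An efficient algorithm for learning event-recording automata. In: Proceedings of ATVA (2011)
13. Majumdar, A., Mukherjee, S., Raskin, J.-F.: Greybox learning of languages recognizable by event-recording automata. In: Proceedings of ATVA (2024). arXiv:2408.12551
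14. Rivest, R.L., Schapire, R.E.: Inference of finite automata using homing sequences. Information and Computation 103(2), 299–347 (1993)
15. Waga, M.: Active learning of deterministic timed automata with Myhill-Nerode style characterization. In: Proceedings of CAV (2023). arXiv:2305.17742
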